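\documentclass[12pt,english]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\let\emptyset\varnothing
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\textbf{NULL AND NULLIFYING PLAYER NEUTRALITY UNDER APPROXIMATE EFFICIENCY: ASYMPTOTICALLY SHARP EXPONENTIAL BOUNDS}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far efficiency can be relaxed in the characterizations of solutions for TU-games that rest on null or nullifying player neutrality. Consider a symmetric, not necessarily linear, solution on all games with $n\geq 3$ players whose payoffs add up to the worth of the grand coalition up to an error $\varepsilon$. Under nullifying player neutrality, its largest possible distance from equal division is exactly $(2^{n/2}-1)\varepsilon/n$ when $n$ is even. The same formula holds up to a factor tending to one when $n$ is odd, and also under null player neutrality, where distance is measured to the efficient, symmetric and neutral solutions. Under either axiom, and in any generic game with positive total worth, every nonnegative division that gives nobody more than one half is selected by some symmetric neutral solution that never wastes more than a fraction $(n-2)/(2^{n/2}-2)$ of the worth. For linear solutions, with errors measured relative to the size of the game, the error is amplified by a factor of at most two.
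\end{abstract}

\textbf{Keywords}: TU-games, null player neutrality, nullifying player neutrality, approximate efficiency, Shapley solution, equal division solution.

\textbf{JEL Codes}: C71, D71

\newpage

\section{Introduction}

A cooperative game with transferable utility (TU-game) lists what each group of players can earn, and a solution says how the earnings of the whole group are paid out. The \emph{Shapley solution} \citep{Shapley53} pays according to marginal contributions, the \emph{equal division solution} disregards them, and the \emph{egalitarian Shapley values} \citep{Joosten96} are the mixtures of the two. Each has a characterization without linearity, in which efficiency and symmetry are combined with one axiom that limits how a player's payoff may react to changes in the game. These results are due to \citet{Young85} and \citet{Chun89} for the Shapley solution, to \citet{Brink07} for equal division, and to \citet{Casajus14} for the mixtures.

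\citet{GMS26} study two axioms of this kind. \emph{Null player neutrality} says that adding a game in which a player is null can affect her payoff only through the worth of the grand coalition. Together with efficiency, symmetry and linearity, it characterizes the affine combinations of the Shapley and equal division solutions. \emph{Nullifying player neutrality} is the corresponding requirement for nullifying players. Together with efficiency and symmetry, it characterizes equal division. The first axiom is equivalent to the \emph{constrained marginality} of \citet{Basteck23}, who use it to characterize the Shapley solution without linearity.

All these theorems require the budget to balance exactly. This paper determines how much of their conclusions remains when it balances only approximately. The question matters for their normative force: an argument for equal division is less convincing if a negligible amount of waste makes very unequal divisions admissible. Mechanism design gives a reason for caution, since \citet{Guo09} and \citet{Moulin09} showed that requirements incompatible with exact budget balance can be met with exponentially small waste.

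Our first two results (Theorems \ref{thm_upper} and \ref{thm_lower}) show that a budget error can be amplified by the factor
$$
C_n=\frac{2^{n/2}-1}{n},
$$
and essentially by no more. Suppose that a symmetric solution on all games with $n\geq3$ players misses efficiency by at most $\varepsilon$. If it satisfies nullifying player neutrality and $n$ is even, then it is within $C_n\varepsilon$ of equal division, and this bound is attained. The same holds for the axiom of Young and Chun and the Shapley solution. For odd $n$, the optimal factor is $(1+o(1))C_n$. It is also $(1+o(1))C_n$ under null player neutrality, with distance measured to the efficient, symmetric and neutral solutions, and under weak monotonicity, with distance measured to the egalitarian Shapley values. The theorems of Young, van den Brink, and Casajus and Huettner are the case $\varepsilon=0$ of the upper bounds.

Our third result (Theorem \ref{thm_any}) expresses this instability in terms of shares. Fix either neutrality axiom, a generic game with positive total worth, and a nonnegative division of that worth in which nobody gets more than one half. This division is selected by a continuous, homogeneous, symmetric and neutral solution that, whenever the total worth is nonnegative, makes no negative payment, runs no deficit, and wastes at most the fraction
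$$
\omega_n=\frac{n-2}{2^{n/2}-2}.
$$
With fifty players, a waste of less than two parts in a million lets two of them take everything. Under nullifying player neutrality and for even $n$, no smaller waste does so. Linear solutions behave differently (Proposition \ref{prop_linear}): for them the amplification of relative errors does not grow with $n$.

The upper bounds use Young's idea of replacing a game by a more symmetric one that a given player cannot distinguish from it. Following the errors through the usual induction gives a factor of order $2^n/n$. We obtain $2^{n/2}/n$ by making players symmetric in disjoint pairs, and we match it with an explicit integral formula. The case of null player neutrality also uses the theorem of \citet{Hyers41} on approximately additive functions. Our examples share the form of the rebates of \citet{Guo09} and \citet{Moulin09}, in that each player receives a symmetric function of numbers attached to the other players. The underlying finite problem is dual to that of extending an exchangeable distribution to a signed exchangeable measure on one more variable. Such extensions are studied by \citet{Konstantopoulos19} and by \citet{Janson18}, who obtains bounds on their norms, some of them exponential. We do not know of an earlier determination of the constant $C_n$, and we use no result from that literature.

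Section \ref{prel} fixes notation. Section \ref{main} states the axioms and proves the upper and lower bounds. Section \ref{further} treats nonnegative solutions with small waste, and linear solutions. Section \ref{concl} concludes.

\section{Preliminaries}\label{prel}

Throughout, $N=\{1,\dots,n\}$ with $n\geq3$. A \textbf{TU-game} is a function $v:2^N\to\R$ with $v(\emptyset)=0$, and $\V^N$ is the space of all such games. We omit the braces around singletons. A \textbf{solution} is any map $\varphi:\V^N\to\R^n$. The \textbf{distance} between two solutions is
$$
d(\varphi,\psi)=\sup_{v\in\V^N}\max_{i\in N}|\varphi_i(v)-\psi_i(v)|.
$$

The \emph{marginal contributions} of player $i$ are the numbers $v(S\cup i)-v(S)$ with $S\subseteq N\setminus i$. She is \emph{null} if they all vanish, and \emph{nullifying} if $v(S)=0$ whenever $i\in S$. Players $i$ and $j$ are \emph{symmetric} if $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$.

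For nonempty $T\subseteq N$, the \emph{unanimity game} $u_T$ is the indicator function of the supersets of $T$, and the \emph{canonical game} $e_T$ is the indicator function of $T$ alone. Each family is a basis of $\V^N$:
$$
v=\sum_{T\neq\emptyset}\lambda_T(v)\,u_T=\sum_{T\neq\emptyset}v(T)\,e_T .
$$
The numbers $\lambda_T(v)$ are the \emph{dividends}. We use three standard facts. The dividends $(\lambda_T(v))_{T\ni i}$ and the marginal contributions of $i$ are linear functions of each other. Hence $i$ is null if and only if $\lambda_T(v)=0$ for all $T\ni i$. Finally, $i$ and $j$ are symmetric if and only if the coordinates of $v$, in either basis, are invariant under the transposition $\tau_{ij}$.

\textbf{Shapley and equal division solutions}. For $v\in\V^N$ and $i\in N$,
$$
\varphi^{Sh}_i(v)=\sum_{S\subseteq N\setminus i}\frac{|S|!\,(n-|S|-1)!}{n!}\bigl(v(S\cup i)-v(S)\bigr),
\qquad
\varphi^{ED}_i(v)=\frac{v(N)}{n}.
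$$
For $\alpha\in\R$, put $\varphi^\alpha=\alpha\varphi^{ED}+(1-\alpha)\varphi^{Sh}$. The egalitarian Shapley values are those with $\alpha\in[0,1]$. Since we do not assume linearity, we need a larger family.

\textbf{Generalized egalitarian Shapley solutions}. Given an additive function $g_{c,z}:\R\to\R$ for each $(c,z)\in\R^2$,
\begin{equation}\label{eq_psi}
\psi^g_i(v)=\frac{v(N)}{n}+g_{v(N),\lambda_N(v)}\left(\varphi^{Sh}_i(v)-\frac{v(N)}{n}\right).
\end{equation}
The choice $g_{c,z}(s)=(1-\alpha)s$ gives $\varphi^\alpha$. Every $\psi^g$ selects equal division in a game with $\varphi^{Sh}(v)=\varphi^{ED}(v)$.

Our bounds involve the constants
$$
C_n=\frac{2^{n/2}-1}{n},\qquad
\omega_n=\frac{n-2}{2^{n/2}-2},\qquad
\kappa_n=\begin{cases}1&\text{if $n$ is even,}\\ (1-n^{-1/2})^{-1}&\text{if $n$ is odd.}\end{cases}
$$

\section{Neutrality and approximate efficiency}\label{main}

The first axiom allows a bounded surplus or deficit. \emph{Efficiency} is the case $\varepsilon=0$.

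\textbf{$\varepsilon$-Efficiency}. For all $v\in\V^N$, $\left|\sum_{i\in N}\varphi_i(v)-v(N)\right|\leq\varepsilon$.

\textbf{Symmetry}. If $i$ and $j$ are symmetric in $v$, then $\varphi_i(v)=\varphi_j(v)$.

\textbf{Linearity}. The map $\varphi:\V^N\to\R^n$ is linear.

\textbf{Null player property}. If $i$ is null in $v$, then $\varphi_i(v)=0$.

The next two axioms are those of \citet{GMS26}, and the third is due to \citet{Chun89}.

\textbf{Null player neutrality}. If $i$ is null in $w$ and in $u$, and $w(N)=u(N)$, then $\varphi_i(v+w)=\varphi_i(v+u)$ for all $v$.

\textbf{Nullifying player neutrality}. If $i$ is nullifying in $w$ and in $u$, and $w(N)=u(N)$, then $\varphi_i(v+w)=\varphi_i(v+u)$ for all $v$.

\textbf{Coalitional strategic equivalence}. If $i$ is null in $w$, then $\varphi_i(v+w)=\varphi_i(v)$ for all $v$.

A game with a nullifying player has $w(N)=0$. So nullifying player neutrality says that $\varphi_i(v)$ depends only on $(v(T))_{T\ni i}$. Coalitional strategic equivalence says that it depends only on $(\lambda_T(v))_{T\ni i}$, and null player neutrality says that it depends only on these dividends and on $v(N)$.

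The last two axioms are due to \citet{Young85} and \citet{Brink13}, respectively.

\textbf{Strong monotonicity}. If each marginal contribution of $i$ is at least as large in $v$ as in $w$, then $\varphi_i(v)\geq\varphi_i(w)$.

\textbf{Weak monotonicity}. The same implication holds whenever $v(N)\geq w(N)$.

Applying these axioms in both directions shows that strong monotonicity implies coalitional strategic equivalence, and that weak monotonicity implies null player neutrality.\footnote{The second implication is noted by \citet{Basteck23}. It holds although \citet{GMS26} describe the two axioms as logically unrelated.}

The following exact characterizations are our point of departure.

\begin{theorem}[\citealt{GMS26}; part (ii) in an equivalent form by \citealt{Brink07}]\label{thm_known}
Let $\varphi$ be a solution.
\begin{itemize}
\item[(i)] It satisfies efficiency, linearity, symmetry and null player neutrality if and only if $\varphi=\varphi^\alpha$ for some $\alpha\in\R$.
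\item[(ii)] It satisfies efficiency, symmetry and nullifying player neutrality if and only if $\varphi=\varphi^{ED}$.
\end{itemize}
\end{theorem}

We reduce the approximate versions to a finite problem. Each of the $n$ players holds a label from $L=\{1,\dots,n-1\}$ and is paid according to the multiset of labels held by the others. Let $M_k$ be the set of multisets of size $k$ on $L$, written as vectors of multiplicities. Let $\mathbf 1=(1,\dots,1)\in M_{n-1}$, and let $\delta_a$ be the multiset consisting of the single label $a$. A payment rule $F:M_{n-1}\to\R$ has total payment
$$
\widehat F(\nu)=\sum_{a\in L:\,\nu_a>0}\nu_a\,F(\nu-\delta_a),\qquad \nu\in M_n.
$$
For $0\leq k\leq(n-1)/2$, let $\mathcal A_k\subseteq M_{n-1}$ consist of the multisets in which exactly $k$ labels occur twice and none occurs more often. Thus $\mathcal A_0=\{\mathbf 1\}$.

\begin{proposition}\label{prop_finite}
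Let $D_n=(2C_n-1)/(n-2)$.
\begin{itemize}
\item[(i)] If $|\widehat F|\leq\varepsilon$ on $M_n$, then $|F|\leq\kappa_nC_n\varepsilon$ on $M_{n-1}$.
\item[(ii)] There is a rule $F^*$ with $|\widehat{F^*}|\leq1$ on $M_n$ and $F^*(\mathbf 1)=C_n$. It satisfies $F^*\geq-D_n$ on $M_{n-1}$, with equality on $\mathcal A_1$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Put $h=n/2$ and $r=\lfloor n/2\rfloor$. Let $a_k$ be the average of $F$ over $\mathcal A_k$, with the convention $a_r=0$ if $n$ is even. For $0\leq k\leq r-1$, let $b_k$ be the average of $\widehat F$ over the multisets in $M_n$ in which exactly $k+1$ labels occur twice and none occurs more often.

Such a multiset has $2k+2$ repeated elements and $n-2k-2$ unrepeated ones. Deleting a repeated element leads to $\mathcal A_k$, and deleting an unrepeated one leads to $\mathcal A_{k+1}$. The permutations of $L$ act transitively on each of these classes, so
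$$
b_k=(2k+2)\,a_k+(n-2k-2)\,a_{k+1}.
$$
Multiplying by $\frac1n\binom{h}{k+1}$, with generalized binomial coefficients if $n$ is odd, gives
$$
\frac1n\binom{h}{k+1}b_k=\binom{h-1}{k}a_k+\binom{h-1}{k+1}a_{k+1}.
$$
The alternating sum of these equations telescopes. With $\theta=\binom{h-1}{r}$, it reads
$$
F(\mathbf 1)=a_0=\frac1n\sum_{k=0}^{r-1}(-1)^k\binom{h}{k+1}b_k+(-1)^r\theta\,a_r .
$$

The coefficients $\binom hk$ with $k\leq r$ are positive, and $\sum_{k=0}^r\binom hk\leq2^h$. Indeed, this is an equality for even $n$. For odd $n$, the Lagrange remainder of order $r+1$ of $(1+x)^h$ at $x=1$ has the sign of $\binom{h}{r+1}$, which is positive. Therefore
\begin{equation}\label{eq_one}
|F(\mathbf 1)|\leq C_n\varepsilon+\theta\max|F|.
\end{equation}

Now take any $\mu\in M_{n-1}$. Choose $\rho:L\to L$ with $|\rho^{-1}(a)|=\mu_a$ for all $a$, and let $\rho$ act on multisets element by element. The rule $F\circ\rho$ has total payment $\widehat F\circ\rho$ and takes the value $F(\mu)$ at $\mathbf 1$. Applying \eqref{eq_one} to it and maximizing over $\mu$ gives $(1-\theta)\max|F|\leq C_n\varepsilon$. If $n$ is even, $\theta=0$. If $n=2r+1$, then
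$$
\theta^2=\prod_{j=1}^r\left(\frac{2j-1}{2j}\right)^2\leq\prod_{j=1}^r\frac{2j-1}{2j+1}=\frac1n .
$$
This proves (i).

(ii) Put $t^*=1-2^{-1/2}$, and note that $t^*<1/3$. Define $p_0(t)=1$ and
$$
p_k(t)=(-t)^k+k(-t)^{k-1}\qquad(k\geq1).
$$
Then $p_1(t)=1-t$, $p_k'=-k\,p_{k-1}$ for $k\geq1$, and $p_k(0)=0$ for $k\geq2$. For $0\leq t\leq t^*$,
\begin{equation}\label{eq_p}
|p_2(t)|\leq(1-t)^2,\qquad |p_{k+1}(t)|\leq(1-t)\,|p_k(t)|\quad(k\geq2).
\end{equation}
The first inequality holds because $|p_2(t)|=1-(1-t)^2$ and $(1-t)^2\geq1/2$. The second holds because $|p_k(t)|=t^{k-1}(k-t)$, $k+1-t\leq2(k-t)$ and $2t\leq1-t$. In particular, $|p_k(t)|\leq(1-t)^k$ for all $k\geq0$.

For a multiset $\mu$, put $P_\mu=\prod_{a\in L}p_{\mu_a}$, and define
$$
F^*(\mu)=2^{n/2}\int_0^{t^*}P_\mu(t)\,dt,\qquad\mu\in M_{n-1}.
$$
Let $\nu\in M_n$. The product rule gives $\sum_a\nu_aP_{\nu-\delta_a}=-P_\nu'$. There are only $n-1$ labels, so some $\nu_a$ is at least $2$, and $P_\nu(0)=0$. Hence
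$$
\widehat{F^*}(\nu)=-2^{n/2}P_\nu(t^*),\qquad
|\widehat{F^*}(\nu)|\leq2^{n/2}(1-t^*)^n=1 .
$$
Moreover,
$$
F^*(\mathbf 1)=2^{n/2}\int_0^{t^*}(1-t)^{n-1}\,dt=\frac{2^{n/2}-1}{n}=C_n .
$$

On $\mathcal A_1$, the rule $F^*$ equals $-D$, where $D=2^{n/2}\int_0^{t^*}|p_2(t)|(1-t)^{n-3}\,dt>0$. Every $\mu\in M_{n-1}$ other than $\mathbf 1$ has a repeated label, so \eqref{eq_p} gives $|P_\mu(t)|\leq|p_2(t)|(1-t)^{n-3}$. Thus $F^*\geq-D$ everywhere. Finally, take $\nu=\mathbf 1+\delta_1$. Since $p_2(t^*)=-1/2$, we have $\widehat{F^*}(\nu)=1$. This says that $2C_n-(n-2)D=1$, so $D=D_n$.
\end{proof}

The next proposition carries the upper bound over to games.

\begin{proposition}\label{prop_transfer}
Let $x_T(v)$ denote the coordinates of $v$ in the unanimity basis or in the canonical basis. Let $f$ be a symmetric solution such that each $f_i(v)$ depends only on $(x_T(v))_{T\ni i}$. If $|\sum_{i}f_i(v)|\leq\varepsilon$ for all $v$, then $|f_i(v)|\leq\kappa_nC_n\varepsilon$ for all $v$ and $i$.
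\end{proposition}

\begin{proof}
Fix $v$. After renaming the players, it suffices to bound $f_n(v)$. Note that $L=N\setminus n$. For each labeling $\sigma:N\to L$, define a game $v^\sigma$ by
$$
x_T(v^\sigma)=x_{N\setminus\sigma(N\setminus T)}(v),\qquad\emptyset\neq T\subseteq N .
$$
The coalition on the right contains $n$, so it is nonempty. Put $F_j(\sigma)=f_j(v^\sigma)$. We make three observations.
\begin{itemize}
\item[(a)] $F_j(\sigma)$ does not depend on $\sigma(j)$, because $\sigma(N\setminus T)$ does not when $j\in T$.
\item[(b)] If $\sigma(j)=\sigma(k)$, then $j$ and $k$ are symmetric in $v^\sigma$, so $F_j(\sigma)=F_k(\sigma)$.
\item[(c)] If $\sigma$ is the identity on $L$, then $x_T(v^\sigma)=x_T(v)$ for all $T\ni n$, so $F_n(\sigma)=f_n(v)$.
\end{itemize}
Given $\sigma$ and $j\neq k$, let $\sigma'$ be obtained from $\sigma$ by giving $j$ the label $\sigma(k)$. Then $\sigma'$ agrees with $\sigma$ outside $j$, and with $\sigma\circ\tau_{jk}$ outside $k$. By (a) and (b),
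\begin{equation}\label{eq_swap}
F_j(\sigma)=F_j(\sigma')=F_k(\sigma')=F_k(\sigma\circ\tau_{jk}).
\end{equation}
For distinct $j,k,l$ we have $\tau_{jk}\circ\tau_{kl}\circ\tau_{lj}=\tau_{kl}$. Three applications of \eqref{eq_swap} therefore give $F_j(\sigma)=F_j(\sigma\circ\tau_{kl})$. So $F_j(\sigma)$ is a function of the multiset of labels of $N\setminus j$, and by \eqref{eq_swap} it is the same function $F:M_{n-1}\to\R$ for every $j$.

If $\nu$ is the multiset of all $n$ labels, then $\widehat F(\nu)=\sum_jf_j(v^\sigma)$. Hence $|\widehat F|\leq\varepsilon$, and the claim follows from (c) and Proposition \ref{prop_finite}(i).
\end{proof}

We can now state the upper bounds. Part (iii) needs an additional argument, because the games $v^\sigma$ built from dividends need not have the same total worth as $v$.

\begin{theorem}\label{thm_upper}
Let $\varepsilon\geq0$, and let $\varphi$ satisfy $\varepsilon$-efficiency and symmetry.
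\begin{itemize}
\item[(i)] If $\varphi$ satisfies nullifying player neutrality, then $d(\varphi,\varphi^{ED})\leq\kappa_nC_n\varepsilon$.
\item[(ii)] If $\varphi$ satisfies coalitional strategic equivalence, then $d(\varphi,\varphi^{Sh})\leq\kappa_nC_n\varepsilon$.
\item[(iii)] If $\varphi$ satisfies null player neutrality, then $d(\varphi,\psi^g)\leq\frac{n}{n-2}\kappa_nC_n\varepsilon$ for some generalized egalitarian Shapley solution $\psi^g$.
\item[(iv)] If $\varphi$ satisfies weak monotonicity, then $d(\varphi,\varphi^\alpha)\leq\frac{n}{n-2}\kappa_nC_n\varepsilon$ for some $\alpha\in[0,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), apply Proposition \ref{prop_transfer} to $\varphi-\varphi^{ED}$ in the canonical basis. For (ii), apply it to $\varphi-\varphi^{Sh}$ in the unanimity basis.

We turn to (iii). Fix $c\in\R$. For every $v\in\V^N$, define
$$
f_i(v)=\varphi_i\bigl(v+(c-v(N))u_k\bigr)-\frac cn,\qquad G(v)=\sum_{i\in N}f_i(v),
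$$
where $k$ is any player other than $i$. By \emph{null player neutrality}, $f_i(v)$ is independent of $k$ and depends only on $(\lambda_T(v))_{T\ni i}$. The solution $f$ is symmetric, since for two symmetric players we may choose the same third player $k$. By \emph{$\varepsilon$-efficiency}, $|G(v)|\leq\varepsilon$ whenever $v(N)=c$.

\emph{Step 1: construction of $g_{c,z}$.} Fix $z\in\R$, and let $H$ be the set of games with $v(N)=c$ and $\lambda_N(v)=z$. For $v\in H$, put $A^v_i(s)=f_i(v+su_i)-f_i(v)$. Since $i$ is null in $u_j$ for $j\neq i$,
\begin{equation}\label{eq_sep}
G\Bigl(v+\sum_is_iu_i\Bigr)=G(v)+\sum_iA^v_i(s_i).
\end{equation}
Hence $|\sum_iA_i^v(s_i)|\leq2\varepsilon$ whenever $\sum_is_i=0$. Write $\approx$ for equality up to an error that is bounded uniformly in the arguments. As $A^v_i(0)=0$, we obtain, for distinct $i,j,k$,
$$
A^v_i(s)\approx-A^v_k(-s)\approx A^v_j(s),\qquad
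A^v_1(s)+A^v_2(t)\approx-A^v_3(-s-t)\approx A^v_1(s+t).
$$
So $A^v_1(s+t)-A^v_1(s)-A^v_1(t)$ is bounded on $\R^2$. By the theorem of \citet{Hyers41}, a function $\R\to\R$ with this property differs from an additive function by a bounded one. There is thus an additive $g^v$ such that $A^v_i-g^v$ is bounded for every $i$. It is unique, because a bounded additive function is zero.

We claim that $g^v$ is the same for all $v\in H$. If some player $i$ is null in $v'-v$, then $A_i^{v'}=A_i^v$, and so $g^{v'}=g^v$. In general, the difference of two games in $H$ is a linear combination of the games $u_T-u_k$ with $k\in T\subsetneq N$ and the games $u_k-u_1$. Each of these has a null player, and adding a multiple of it preserves $H$. This proves the claim. Call the common function $g_{c,z}$.

\emph{Step 2: a bound on $G$ for all games.} We show that
\begin{equation}\label{eq_off}
\bigl|G(w)-g_{c,\lambda_N(w)}(w(N)-c)\bigr|\leq\frac{n}{n-2}\,\varepsilon\qquad\text{for all }w\in\V^N.
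\end{equation}
Put $z=\lambda_N(w)$ and write $w=v+\sum_is^0_iu_i$ with $v\in H$. Let $r_i=A_i^v-g_{c,z}$, and define
$$
Q(s)=G(v)+\sum_ir_i(s_i),\qquad s\in\R^n .
$$
By \eqref{eq_sep}, the left side of \eqref{eq_off} is $|Q(s^0)|$, and $|Q(s)|\leq\varepsilon$ whenever $\sum_is_i=0$.

Let $\Delta_i=\sup r_i-\inf r_i$, which is finite, and let $j$ minimize $\Delta_j$. Choose the coordinates $s_i$ with $i\neq j$ once so that each $r_i(s_i)$ is close to its supremum, and once so that it is close to its infimum. Both times choose $s_j$ so that the coordinates add up to zero. Comparing the two values of $Q$ gives
$$
(n-2)\Delta_j\leq\sum_{i\neq j}\Delta_i-\Delta_j\leq2\varepsilon .
$$
Changing only the $j$th coordinate of $s^0$ makes its sum zero and changes $Q$ by at most $\Delta_j$. Therefore $|Q(s^0)|\leq\varepsilon+2\varepsilon/(n-2)$, which is \eqref{eq_off}.

\emph{Step 3: conclusion.} Put
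$$
\tilde f_i(v)=f_i(v)-g_{c,\lambda_N(v)}\left(\varphi_i^{Sh}(v)-\frac cn\right),\qquad v\in\V^N.
$$
This solution is symmetric, and $\tilde f_i(v)$ depends only on $(\lambda_T(v))_{T\ni i}$. By additivity and \eqref{eq_off}, $|\sum_i\tilde f_i|\leq\frac n{n-2}\varepsilon$. Proposition \ref{prop_transfer} gives $|\tilde f_i|\leq\frac n{n-2}\kappa_nC_n\varepsilon$. When $v(N)=c$, we have $\tilde f_i(v)=\varphi_i(v)-\psi^g_i(v)$. Since $c$ was arbitrary, (iii) follows.

For (iv), take $\psi^g$ from (iii), and put $B=d(\varphi,\psi^g)$ and $w=u_1-u_2$. Let $v(N)=c$ and $\lambda_N(v)=z$. Then
$$
\psi^g_1(v+sw)=\psi_1^g(v)+g_{c,z}(s).
$$
By \emph{weak monotonicity}, $\varphi_1(v+sw)$ is nondecreasing in $s$, so $g_{c,z}(s)\geq-2B$ for $s\geq0$. Applying this to large integer multiples of $s$ gives $g_{c,z}(s)\geq0$ for $s\geq0$. Thus $g_{c,z}$ is additive and nondecreasing, hence linear with a slope $\beta_{c,z}\geq0$.

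Let $v'$ be a game with $v'(N)=c'\leq c$ and $\lambda_N(v')=z'$. Choose $m$ so large that every marginal contribution of player $1$ is at least as large in $v+mw$ as in $v'$. By \emph{weak monotonicity},
$$
\varphi_1\bigl(v+(m+s)w\bigr)\geq\varphi_1(v'+sw)\qquad\text{for all }s\in\R .
$$
Hence $(\beta_{c,z}-\beta_{c',z'})s$ is bounded below on $\R$, and all the slopes have a common value $\beta$. Finally, $\varphi_1(su_2)$ is nondecreasing in $s$ and stays within $B$ of $(1-\beta)s/n$, so $\beta\leq1$. Therefore $\psi^g=\varphi^{\alpha}$ with $\alpha=1-\beta\in[0,1]$.
\end{proof}

\begin{remark}\label{rem_exact}
By \eqref{eq_psi}, every $\psi^g$ satisfies efficiency, symmetry and null player neutrality. By part (iii) with $\varepsilon=0$, no other solution does. So part (iii) bounds the distance to the set of solutions that satisfy these three axioms exactly.
\end{remark}

Our main result is that the exponential factor in Theorem \ref{thm_upper} is unavoidable.

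\begin{theorem}\label{thm_lower}
For each $n\geq3$ and $\varepsilon>0$, there are continuous solutions $\varphi$ and $\varphi'$ that satisfy $\varepsilon$-efficiency and symmetry and have the following properties.
\begin{itemize}
\item[(i)] $\varphi$ satisfies nullifying player neutrality, and $d(\varphi,\varphi^{ED})\geq C_n\varepsilon$.
\item[(ii)] $\varphi'$ satisfies strong monotonicity, hence null player neutrality, as well as the null player property. Moreover, $d(\varphi',\psi)\geq C_n\varepsilon$ for every solution $\psi$ that satisfies efficiency, symmetry and null player neutrality.
\end{itemize}
\end{theorem}

\begin{proof}
We first turn $F^*$ into a continuous rule. Fix a vector $z^*\in\R^n$ with pairwise distinct coordinates and a two-player coalition $K$. Choose a surjection $\sigma^*:N\to L$ that gives the members of $K$ the same label. By piecewise linear interpolation, choose a Lipschitz map $\pi$ from $\R$ to the probability distributions on $L$ such that $\pi(z_j^*)$ is the point mass at $\sigma^*(j)$ for each $j$.

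Given $z\in\R^n$, let the players draw labels independently, player $j$ according to $\pi(z_j)$. Let $E_i(z)$ be the expected value of $F^*$ at the multiset of labels of $N\setminus i$. The construction and Proposition \ref{prop_finite}(ii) give:
\begin{itemize}
\item[(E1)] $E_i$ is bounded, Lipschitz and independent of $z_i$, and $E_i(z)=E_j(z)$ if $z_i=z_j$;
\item[(E2)] $|\sum_iE_i(z)|\leq1$ and $E_i(z)\geq-D_n$ for all $z$ and $i$;
\item[(E3)] $E_i(z^*)=C_n$ for $i\in K$, and $E_i(z^*)=-D_n$ for $i\notin K$.
\end{itemize}
In the rest of this proof, take $z^*=(1,2,\dots,n)$ and $K=\{1,2\}$.

(i) Define
$$
\varphi_i(v)=\frac{v(N)}n+\varepsilon\,E_i\bigl(v(N\setminus1),\dots,v(N\setminus n)\bigr).
$$
By (E1), $\varphi$ is continuous and symmetric, and $\varphi_i$ involves only coalitions that contain $i$. By (E2), it is $\varepsilon$-efficient. By (E3), $\varphi_1(v)=v(N)/n+C_n\varepsilon$ in any game with $v(N\setminus j)=j$ for all $j$.

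(ii) For $R>0$, define
$$
\varphi'_i(v)=\varphi_i^{Sh}(v)+\varepsilon\,\min\left\{1,\frac{|\lambda_N(v)|}{R}\right\}
E_i\left(\frac{\lambda_{N\setminus1}(v)}R,\dots,\frac{\lambda_{N\setminus n}(v)}R\right).
$$
Again $\varphi'$ is continuous, symmetric and $\varepsilon$-efficient. It has the null player property because $\lambda_N(v)=0$ in every game with a null player.

By (E1), the second summand is a function of the marginal contributions of $i$, and its Lipschitz constant for the $\ell^1$ norm tends to zero as $R$ grows. Fix $R$ so that this constant is at most $1/n!$. Every marginal contribution has weight at least $1/n!$ in $\varphi^{Sh}_i$, so $\varphi'$ is strongly monotonic.

Consider the game
\begin{equation}\label{eq_witness}
v=R\,u_N+R\sum_{j\in N}j\,u_{N\setminus j}+\sum_{j\in N}s_ju_j,
\end{equation}
where the numbers $s_j\geq0$ are chosen so that all Shapley payoffs are equal. By Remark \ref{rem_exact}, every $\psi$ as in the statement selects equal division in $v$. By (E3), $\varphi'_1(v)=v(N)/n+C_n\varepsilon$.
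\end{proof}

The solution $\varphi'$ meets the hypotheses of parts (ii), (iii) and (iv) of Theorem \ref{thm_upper}. Consequently, for even $n$ the constant in parts (i) and (ii) is exactly optimal, and in every other case the stated constant is optimal up to a factor that tends to one as $n$ grows.

The same example bears on the characterization of \citet{Basteck23}. They obtain the Shapley solution from efficiency, symmetry, the null player property, constrained marginality and weak coalitional monotonicity. The last two axioms follow from strong monotonicity. So $\varphi'$ satisfies all their axioms except efficiency, which it misses by at most $\varepsilon$, and yet its distance from the Shapley solution is at least $C_n\varepsilon$.

\section{Further insights}\label{further}

An absolute error depends on the unit of account, and $\varepsilon$-efficiency permits deficits and negative payments. The following requirement has none of these features.

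\textbf{Waste at most $\omega$}. For all $v\in\V^N$ with $v(N)\geq0$, every payoff $\varphi_i(v)$ is nonnegative and
$$
(1-\omega)\,v(N)\leq\sum_{i\in N}\varphi_i(v)\leq v(N).
$$

In the next theorem, \emph{neutrality} stands for either of the two axioms. We put $z_j(v)=\lambda_{N\setminus j}(v)$ in the null case and $z_j(v)=v(N\setminus j)$ in the nullifying case. The games in which these $n$ numbers are pairwise distinct form an open dense subset of $\V^N$.

\begin{theorem}\label{thm_any}
Let $v^*$ be a game with $v^*(N)>0$ in which $z_1(v^*),\dots,z_n(v^*)$ are pairwise distinct, and let $y\in\R^n$ satisfy $\sum_iy_i=v^*(N)$. There is a solution $\varphi$ with $\varphi(v^*)=y$ that satisfies symmetry, neutrality and waste at most $\omega_n$ if and only if
$$
0\leq y_i\leq\frac{v^*(N)}2\qquad\text{for all }i\in N.
$$
In that case $\varphi$ can be chosen continuous and homogeneous, that is, $\varphi(tv)=t\varphi(v)$ for all $t\in\R$.
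\end{theorem}

\begin{proof}
We begin with sufficiency. The required properties of $\varphi$ are preserved under convex combinations. The extreme points of the set of admissible $y$ are the vectors that give $v^*(N)/2$ to each member of a two-player coalition $K$. So it suffices to treat such a vector.

Take functions $E_i$ satisfying (E1)--(E3) for this $K$ and for $z^*=z(v^*)/v^*(N)$. Put $\varphi(v)=0$ if $v(N)=0$, and otherwise
$$
\varphi_i(v)=v(N)\,\frac{E_i\bigl(z(v)/v(N)\bigr)+D_n}{nD_n+1}.
$$
This solution is homogeneous. By (E1), it is continuous and symmetric. It is neutral because $\varphi_i(v)$ depends only on $v(N)$ and on the numbers $z_j(v)$ with $j\neq i$. The definition of $D_n$ gives
$$
nD_n+1=2(C_n+D_n)=\frac{2(2^{n/2}-2)}{n-2}=\frac2{\omega_n}.
$$
By (E2), the shares $\varphi_i(v)/v(N)$ are nonnegative, and their sum lies between $(nD_n-1)/(nD_n+1)=1-\omega_n$ and $1$. By (E3), the shares in $v^*$ are $1/2$ on $K$ and $0$ elsewhere.

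For necessity, let $\varphi$ be as in the statement. Then $y\geq0$. Fix distinct players $i,j,k$, and use the unanimity basis in the null case and the canonical basis in the nullifying case. For each $S\subseteq N\setminus\{i,j\}$, replace the coordinate of $v^*$ at $S\cup j$ by its coordinate at $S\cup i$. In the null case, also add the multiple of $u_k$ that restores the worth of $N$. The resulting game $v'$ has $v'(N)=v^*(N)$. By \emph{neutrality}, $\varphi_i(v')=y_i$, and by \emph{symmetry}, $\varphi_j(v')=y_i$. The other payoffs are nonnegative and there is no deficit, so $2y_i\leq v^*(N)$.
\end{proof}

The proof of necessity does not use the value of $\omega_n$. Hence, in these games, a waste of $\omega_n$ already admits every division of $v^*(N)$ that unlimited waste would admit. This fraction is about $1.8\%$ for $n=20$ and about $1.4\cdot10^{-6}$ for $n=50$.

For an illustration in the null case, take the game \eqref{eq_witness}. Its dividends are nonnegative, so it is monotonic and convex. Every efficient, symmetric and neutral solution divides its worth equally. Once a waste of $\omega_n$ is tolerated in other games, any two players can receive all of it.

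The waste in Theorem \ref{thm_any} cannot be reduced appreciably.

\begin{proposition}\label{prop_waste}
Let $\varphi$ satisfy symmetry and waste at most $\omega$, and suppose that $\varphi_i(v)=v(N)/2>0$ for some game $v$ and player $i$.
\begin{itemize}
\item[(i)] If $\varphi$ satisfies nullifying player neutrality and $n$ is even, then $\omega\geq\omega_n$.
\item[(ii)] If $\varphi$ satisfies nullifying player neutrality, or if it satisfies null player neutrality and $\varphi^{Sh}(v)=\varphi^{ED}(v)$, then
$$
\omega\geq\frac{(n-2)^2}{n^2\kappa_nC_n}=(1-o(1))\,\omega_n .
$$
\end{itemize}
\end{proposition}

\begin{proof}
Put $c=v(N)$. Define a new solution by adding $\omega c/(2n)$ to every payoff of $\varphi$ in the games with total worth $c$, and by using equal division in all other games. It is symmetric and $(\omega c/2)$-efficient. It inherits the neutrality of $\varphi$, since both axioms compare only games with the same total worth.

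In case (i), Theorem \ref{thm_upper}(i) gives
$$
\frac12+\frac\omega{2n}-\frac1n\leq C_n\,\frac\omega2,
$$
which is $\omega\geq\omega_n$. In case (ii), parts (i) and (iii) of Theorem \ref{thm_upper} give
$$
\frac12-\frac1n\leq\frac n{n-2}\,\kappa_nC_n\,\frac\omega2,
$$
which is the stated bound.
\end{proof}

\begin{remark}
The error can be moved from efficiency to neutrality. Take the solution constructed in Theorem \ref{thm_any} and return its waste to the players in equal parts. The new solution is efficient and symmetric, and it still selects $y$ in $v^*$. The two payoffs compared by the neutrality axiom now differ by at most $\omega_n|c|/n$, where $c$ is the common total worth of the two games.
\end{remark}

Finally, we show that linearity removes the instability. A linear solution with a bounded budget error is efficient, so here the error is measured relative to $\|v\|=\max_S|v(S)|$.

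\begin{proposition}\label{prop_linear}
Let $\varphi$ satisfy linearity and symmetry, and suppose that $|\sum_i\varphi_i(v)-v(N)|\leq\varepsilon\|v\|$ for all $v$.
\begin{itemize}
\item[(i)] Under nullifying player neutrality, $|\varphi_i(v)-\varphi_i^{ED}(v)|\leq\varepsilon\|v\|/n$ for all $v$ and $i$.
\item[(ii)] Under null player neutrality, there is $\alpha\in\R$ with $|\varphi_i(v)-\varphi_i^{\alpha}(v)|\leq2\varepsilon\|v\|$ for all $v$ and $i$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Put $f=\varphi-\varphi^{ED}$. By \emph{neutrality} and \emph{linearity}, $f_i(e_T)=0$ for $i\notin T$. By \emph{symmetry}, $f_i(e_T)$ has a common value $a_T$ for $i\in T$. Symmetry in the games $e_{S\cup i}+e_{S\cup j}$ with $i,j\notin S$ shows that $a_T$ depends only on $|T|$. Since $\sum_if_i(v)=\sum_T|T|\,a_T\,v(T)$, the hypothesis gives $\sum_T|T|\,|a_T|\leq\varepsilon$. Hence
$$
|f_i(v)|\leq\|v\|\sum_{T\ni i}|a_T|=\frac{\|v\|}n\sum_T|T|\,|a_T|\leq\frac{\varepsilon\|v\|}n .
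$$

(ii) By \emph{neutrality} and \emph{symmetry}, $\eta=\varphi_i(u_k)$ is the same for all $i\neq k$. If $i$ is null in $w$, then $\varphi_i(w)=\varphi_i(w(N)u_k)=\eta\,w(N)$. So the linear function $f_i(v)=\varphi_i(v)-\eta\,v(N)$ depends only on the marginal contributions of $i$. The argument of (i), with unanimity games in place of canonical games, shows that $f_i(u_T)$ depends only on $|T|$ when $i\in T$. Thus $f$ commutes with permutations of the players, and $\varphi$ has a form familiar from the theory of semivalues \citep{Dubey81}:
$$
\varphi_i(v)=\eta\,v(N)+\sum_{k=1}^nq_k\,m_{i,k}(v).
$$
Here $q_k\in\R$, and $m_{i,k}(v)$ is the average of $v(T)-v(T\setminus i)$ over the coalitions $T\ni i$ of size $k$.

Put $\gamma=nq_n+n\eta-1$. In a game with $v(S)=y_{|S|}$, the budget error equals $n\sum_{k<n}(q_k-q_{k+1})y_k+\gamma y_n$. Choosing $y_k=\pm1$ gives
$$
nW+|\gamma|\leq\varepsilon,\qquad\text{where }W=\sum_{k<n}|q_k-q_{k+1}|.
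$$
Take $\alpha=1-nq_n$. Since $\varphi^{Sh}_i=\frac1n\sum_km_{i,k}$,
$$
\varphi_i(v)-\varphi_i^\alpha(v)=\sum_{k=1}^n(q_k-q_n)\,m_{i,k}(v)+\frac\gamma n\,v(N).
$$
As $|q_k-q_n|\leq W$ and $|m_{i,k}(v)|\leq2\|v\|$, this is at most $(2nW+|\gamma|/n)\|v\|\leq2\varepsilon\|v\|$ in absolute value.
\end{proof}

The solutions of Theorem \ref{thm_any} meet the error bound of Proposition \ref{prop_linear} with $\varepsilon=\omega_n$. Yet in a monotonic game they can differ by $(\frac12-\frac1n)\|v\|$ from every solution that satisfies efficiency, symmetry and the same neutrality axiom. So linearity, which is redundant in Theorem \ref{thm_known}(ii), is not redundant in its approximate version.

\section{Conclusions}\label{concl}

Without linearity, the characterizations based on null and nullifying player neutrality tolerate only an exponentially small failure of efficiency. For symmetric solutions on the space of all games, the worst-case amplification of a budget error is $(1+o(1))\,2^{n/2}/n$ under either axiom. Under nullifying player neutrality with an even number of players, it is exactly $(2^{n/2}-1)/n$. Although the two axioms select different solutions, they are asymptotically equally sensitive to the budget constraint, and linearity makes both characterizations stable.

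Two questions remain. For odd $n$, and for null player neutrality, our upper and lower bounds differ by a factor $1+o(1)$, and we have not determined the exact constants. Also, the monotonic solution of Theorem \ref{thm_lower}(ii) deviates by an amount that is large compared with its budget error but small compared with the worths in the game, while the solutions of Theorem \ref{thm_any} are not claimed to be monotonic. We do not know whether a symmetric, weakly monotonic solution with exponentially small relative waste can move a constant fraction of the worth of a monotonic game away from every egalitarian Shapley allocation.

\end{document}
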